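# A Randomized Optimization Algorithm for Lipschitz Losses with an Unknown Smooth Descent Field

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Lipschitz loss function, which need not be smooth or convex, is measured at one point at a time. The measurements have bounded conditional second moments, and the additive noise does not depend on the current test perturbation. The loss is assumed to decrease along some unknown vector field with $k$ bounded derivatives, at a rate proportional to its excess over the minimum. For fixed $k$, an algorithm polynomial in the dimension is constructed that attains accuracy $\varepsilon$ with $O(\varepsilon^{-2-3/k})$ measurements, up to logarithms. If the rate of decrease is a small constant, every algorithm needs $\Omega(\varepsilon^{-2-1/(2k+16)})$ measurements, even in the plane.

## 1. INTRODUCTION

When a function can be measured only with noise, its minimum is usually sought by moving against a difference estimate of the gradient [1]. Randomization of the measurement points reduces the cost of an iteration to one or two measurements and allows the noise to be biased and dependent [2–4].

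Convergence theorems for such algorithms rest on two hypotheses. The first is a pseudo-gradient inequality [5], which ties the loss $f$ to a Lyapunov function $V$. The second is smoothness of $f$. In order to cover losses about which little is known, Vakhitov, Granichin, and Sysoev [6] took the first hypothesis in the form

$$\langle\nabla V,\nabla f\rangle\ge\mu V,\qquad V(x)=\|x-\theta_*\|_\rho^\rho,\qquad 1<\rho\le2 .$$

They retained the second, although the gradient of the loss in their numerical example is not Lipschitz. This raises the question of what accuracy a pseudo-gradient inequality gives without smoothness of the loss.

The left side of the inequality is symmetric in $V$ and $f$. It is customarily read as saying that $V$ decreases along the gradient flow of $f$. It says equally that $f$ decreases along the gradient flow of $V$, and such a flow may be smooth when $f$ is not. We adopt the second reading, measure progress by the loss itself, and assume that

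$$\langle S(x),\nabla f(x)\rangle\ge\mu\,(f(x)-f_*),\qquad f_*=\inf f, \tag{1}$$

almost everywhere, for some smooth vector field $S$. The field need not be a gradient, and *it is not known to the algorithm*. Convex and star-convex functions satisfy (1) with $S(x)=x-\theta_*$. So do, with other fields, the functions obtained from them by an unknown smooth change of variables. These may have narrow curved ravines with a kink along the floor.

For smooth losses, the dependence of accuracy on the order of smoothness was found in [3] and refined in [7, 8]. For nonsmooth convex losses, about $\varepsilon^{-2}$ measurements suffice, with a factor polynomial in the dimension [9–11]. Star-convex losses with almost exact measurements are treated in [12], and smooth quasar-convex losses in [13]. Given accurate vector measurements, polynomial algorithms exist under the Minty condition [14] and for contractions in $\ell_p$ norms [15, 16]. In [9–16] the form of the descent field is prescribed in advance.

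For an unknown change of variables, about $\varepsilon^{-3}$ stochastic subgradients suffice if the loss is also weakly convex [17]. A derivative-free method for a related class is given in [18]. We know of no earlier bound for Lipschitz losses with an unknown nonlinear field in which the exponent of $1/\varepsilon$ approaches two.

We prove that, for a Lipschitz loss and a field with $k$ bounded derivatives, about $\varepsilon^{-2-3/k}$ noisy measurements suffice. For fixed $k$, both the number of measurements and the computation are polynomial in the dimension. We also prove that, for small $\mu$, the exponent cannot be less than $2+1/(2k+16)$. The optimal exponent is then $2+\Theta(1/k)$. Thus the smoothness of the descent field governs the accuracy, and the exponent of convex optimization is recovered as $k$ grows.

The algorithm runs the shallow-cut ellipsoid method [19] in a space of polynomial vector fields. Its test perturbation is a random composition of the flows of the current candidate fields. Fitting the perturbation to a localization set is an idea used in [10, 12], and polynomial Lyapunov functions are exploited in [15]. Our main lemma is a quantitative finite-dimensional version of ideas from hypoellipticity: lifting to a free nilpotent model [20], integration by parts in the noise [21], and regularization by random switching [22].

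## 2. STATEMENT OF THE PROBLEM AND ASSUMPTIONS

At instants $n=1,2,\ldots$ we choose a point $x_n\in\mathbb R^q$, $q\ge2$, and observe

$$y_n=F(x_n,w_n)+v_n ,$$

where the $w_n$ have a common unknown distribution. The loss is $f(x)=\mathrm E F(x,w)$, and $f_*=\inf f>-\infty$. Given a starting point $\widehat\theta_0$ and $\varepsilon>0$, we seek a point at which $f\le f_*+\varepsilon$.

Put $Q=[-1,1]^q$, and let $\mathcal D$ be the union of the cubes $x+Q$ over all $x$ with $f(x)\le f(\widehat\theta_0)$. The integers $k,J\ge1$ and the numbers $M,\sigma>0$ and $\mu\in(0,1]$ in the following assumptions are known.

**(A.1)** $|f(x)-f(x')|\le M\|x-x'\|_\infty$ for $x,x'\in\mathcal D$.

**(A.2)** For every $x$ with $f_*+\varepsilon<f(x)\le f(\widehat\theta_0)$ there are a radius $R\in\{1,\frac12,\ldots,2^{1-J}\}$ and a $C^k$ vector field $s$ on $Q$ with the following properties. The components of $s$ and their partial derivatives up to order $k$ are at most 1 in absolute value. The function $g(u)=f(x+Ru)$ satisfies

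$$\langle s(u),\nabla g(u)\rangle\ge\mu\,(g(u)-f_*)\quad\text{for almost all }u\in Q .$$

**(A.3)** Given the history before instant $n$, the variables $w_n$ and $v_n$ and the fresh randomization used to choose $x_n$ are independent, and $w_n$ has its prescribed distribution. The conditional expectation of $v_n^2$ is at most $\sigma^2$, and $\mathrm EF(x,w)^2\le\sigma^2$ on $\mathcal D$.

Assumption (A.2) is a local version of (1). If (1) holds on $\mathcal D$, and $S$ and its partial derivatives up to order $k$ are bounded by $B\ge1$, then (A.2) holds with $J=1$ and with $\mu/B$ in place of $\mu$. In general the field and the radius may change from cube to cube, and neither is known.

By (A.1) and (A.2), either $\widehat\theta_0$ already solves the problem or

$$\varepsilon<f(\widehat\theta_0)-f_*\le M/\mu. \tag{2}$$

We therefore assume that $\varepsilon\le M/\mu$.

Throughout, $K$ denotes various quantities bounded by $q^C$, where $C$ depends only on $k$.

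## 3. TEST PATHS AND THE MAIN ALGORITHM

Let $\beta\in(0,\frac12]$ be the admissible probability of error. Put

$$\kappa=\Big(\frac M{\mu\varepsilon}\Big)^{1/k},\qquad \Lambda=\ln\frac{qJM}{\mu^2\varepsilon\beta},\qquad \tau=\frac1{q^{C_0}\Lambda\kappa},$$

$$H=\Big\lceil k\log_2\frac1\tau\Big\rceil,\qquad \delta=\frac{\mu\tau\varepsilon}{64H}.$$

We have $H=O(kC_0\Lambda)$ and $M\tau^k\le\mu\varepsilon/(q^{C_0}\Lambda)$. Hence $C_0=C_0(k)$ can be chosen so large that

$$K\tau\le1,\qquad KM\tau^{k+1}\le\delta \tag{3}$$

for each of the finitely many quantities $K$ to which (3) is applied below. None of these depends on $C_0$.

We identify the vector fields whose components are polynomials of degree less than $k$ with their coefficient vectors in $\mathbb R^N$. Here $N\le K$.

**The test path.** Take fields $e_0,\ldots,e_N\in[-2,2]^N$, a *schedule* $i_1,\ldots,i_A\in\{0,\ldots,N\}$ of length $A\le K$, and a number $\eta\in(0,1]$. Put $\tau_h=2^{h-H}\tau$.

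The path starts at a uniformly distributed point of $\tau_0Q$ and consists of blocks $h=0,\ldots,H$, each with $A$ segments. On segment $b=(h,a)$ it obeys $\dot u=-e_{i_a}(u)$ for time $\tau_ht_b$. The factors $t_b=1+\eta\xi_b$ are independent, and $\xi_b$ has density $\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$. We write $\tau_b=\tau_h$ and $e_b=e_{i_a}$.

The path stays within $K\tau$ of the origin, and hence in $\frac12Q$ by (3).

Let $U_b$ be the point reached after a uniformly distributed fraction of the duration of segment $b$, when the density of $t_b$ is multiplied by $t_b$. The product is again a density because $\mathrm Et_b=1$. For a Lipschitz function $g$ on $Q$, define a linear functional of the field $p$ by

$$\ell_b(p)=\tau_b\,\mathrm E\langle p(U_b),\nabla g(U_b)\rangle .$$

For fixed durations, each point of the path is a diffeomorphic image of the starting point and so has a density. Thus $\nabla g(U_b)$ exists almost surely, and by Fubini's theorem

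$$\ell_b(e_b)=\mathrm E\{g(\text{start of segment }b)-g(\text{end of segment }b)\}. \tag{4}$$

**Lemma 1.** *There are a schedule with $A\le K$ and a number $\eta\ge1/K$, depending only on $q$ and $k$, with the following property. For every segment $b$ outside block 0 and every $j\in\{0,\ldots,N\}$ there is a weight $W$, an explicit function of the durations used to generate $U_b$, such that*

$$\mathrm EW=0,\qquad \mathrm EW^2\le K,\qquad |\ell_b(e_j)-\mathrm E\{Wg(U_b)\}|\le KM\tau^{k+1}$$

*for all $e_0,\ldots,e_N\in[-2,2]^N$ and all $M$-Lipschitz $g$.*

The bounds are uniform in the fields. In particular, the fields may be almost equal, in which case the perturbation is concentrated in a thin curved tube.

The condition $\mathrm EW=0$ eliminates the noise $v_n$, as the symmetry of the test perturbation does in [2, 6]. The next lemma combines this with the median of means [23].

**Lemma 2.** *Suppose that we can sample a pair $(X,W)$ with $X\in\mathcal D$, $\mathrm EW=0$, and $\mathrm EW^2\le K$. Under (A.3), $\mathrm E\{Wf(X)\}$ can be estimated to within $\delta'$, with conditional probability at least $1-\beta'$, from $O\big((1+K\sigma^2/\delta'^2)\ln(2/\beta')\big)$ measurements.*

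We call one application of Lemma 2 a *test*. For example, $f(x)-f(x')$ is tested by taking $(X,W)$ equal to $(x,2)$ or $(x',-2)$ with equal probabilities.

We also use the shallow-cut lemma [19, Section 3.3]. Let $\mathcal E=\{c+Bz:\|z\|_2\le1\}$ be an ellipsoid in $\mathbb R^N$. Discard a half-space whose boundary contains a point $c+Bz$ with $\|z\|_2\le1/(2N)$. Then the rest of $\mathcal E$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(20N)}\operatorname{vol}\mathcal E$.

**The algorithm.** Put

$$I=\Big\lceil\frac{8J}{\mu\tau}\ln\frac{2M}{\mu\varepsilon\beta}\Big\rceil,\qquad L=\big\lceil20N^2\ln(4\sqrt N\,\tau^{-k})\big\rceil,\qquad \beta'=\frac{\beta}{2IL\,(AH(N+1)+2)} .$$

Every test uses the error probability $\beta'$. For $i=0,\ldots,I-1$, do the following.

1. Choose $R$ uniformly among the $J$ radii and put $g(u)=f(\widehat\theta_i+Ru)$. Let $\mathcal E$ be the ball of radius $2\sqrt N$ about the origin of $\mathbb R^N$.

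2. Perform $L$ rounds. In each round, write $\mathcal E=\{c+Bz:\|z\|_2\le1\}$ and put $e_0=c$ and $e_j=c+B_j/(2N)$, where $B_j$ is the $j$th column of $B$.

   (a) If some $e_j$ lies outside $[-2,2]^N$, discard a coordinate half-space that has $e_j$ on its boundary and misses this cube.

   (b) Otherwise, for all $j$ and all $b$ outside block 0, test the expectation in Lemma 1 to within $\delta/(10N^2)$. Let $\widehat\ell_b$ be the affine function that takes the resulting values at $e_0,\ldots,e_N$. Choose the segment $b$ that minimizes
   $$\big(\widehat\ell_b(e_b)+2\delta\big)/\tau_b. \tag{5}$$
   Discard a half-space that has $e_b$ on its boundary and on which $\widehat\ell_b\le\widehat\ell_b(e_b)$. Then draw two fresh *candidates*: a copy of $U_b$ and the endpoint of a test path.

   In either case, update $\mathcal E$ by the shallow-cut lemma.

3. For each candidate $u$, test $g(0)-g(u)$ to within $\delta$. If some estimate is at least $\delta$, put $\widehat\theta_{i+1}=\widehat\theta_i+Ru$ for the candidate with the largest estimate. Otherwise put $\widehat\theta_{i+1}=\widehat\theta_i$.

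The paths are computed by one Taylor step of order $k$ per segment. The accumulated error is at most $K\tau^{k+1}$, and the proof takes it into account.

## 4. CONVERGENCE

**Theorem 1.** *Let (A.1)–(A.3) hold. Then*

$$\mathrm P\{f(\widehat\theta_I)\le f_*+\varepsilon\}\ge1-\beta ,$$

*and the number of measurements is at most*

$$q^{C}\Lambda^9\,\frac{J\kappa}{\mu}\Big(1+\frac{\sigma^2\kappa^2}{\mu^2\varepsilon^2}\Big),\qquad \kappa=\Big(\frac M{\mu\varepsilon}\Big)^{1/k}, \tag{6}$$

*where $C$ depends only on $k$. The number of operations on real numbers obeys the same bound with $\Lambda^{10}$ in place of $\Lambda^9$.*

The lemmas and theorems are proved in the Appendix.

**Remarks.** (1) If (1) holds on $\mathcal D$ and the other parameters are fixed, then $n$ measurements give accuracy $n^{-k/(2k+3)}$, up to logarithms. If $S$ is infinitely differentiable and $\mathcal D$ is compact, then $O(\varepsilon^{-2-\gamma})$ measurements suffice for every $\gamma>0$. The exponent does not depend on the dimension.

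(2) The noise $v_n$ may be any bounded sequence, including one chosen with knowledge of all earlier perturbations.

(3) The losses considered in [6] satisfy (A.2) for every $\rho\in(1,2]$. For them $\nabla f$ is Lipschitz, $\|\nabla f(x)\|$ is of order $\|x-\theta_*\|$, and $f(x)-f_*$ is of order $\|x-\theta_*\|^2$. Take for $s$ the constant vector of signs of $\nabla f(x)$, and for $R$ a small multiple of $\|x-\theta_*\|$. Then $J=O(\ln(1/\varepsilon))$, and $\mu$ does not depend on $\varepsilon$. We claim no improvement for these smooth losses.

## 5. EXAMPLES

In the following examples $\mathcal D$ is assumed compact. In each case (A.2) holds with $J=1$ and $\mu=1/B$, where $B\ge1$ bounds the indicated field $S$ and its partial derivatives up to order $k$ on $\mathcal D$.

*An unknown change of variables.* Let $f=f_0\circ\Phi$, where $f_0$ is convex on $\mathbb R^q$ and $\Phi$ is a $C^{k+1}$ diffeomorphism of $\mathbb R^q$. If $\theta_*$ is a minimizer, take

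$$S(x)=D\Phi(x)^{-1}\big(\Phi(x)-\Phi(\theta_*)\big).$$

Almost everywhere,

$$\langle S,\nabla f\rangle=\langle\Phi(x)-\Phi(\theta_*),\nabla f_0(\Phi(x))\rangle\ge f(x)-f_*.$$

This covers the loss $\|x-\theta_*\|_{1.2}^{1.2}$ of [6] and all its smooth deformations. It also covers the ravine $|x^{(1)}|+|x^{(2)}-\psi(x^{(1)})|$ with an unknown smooth floor $\psi$. A constant field approximates $S$ to accuracy $\varepsilon$ only over a distance of order $\varepsilon$. The polynomial fields of the algorithm do so over a distance of order $\varepsilon^{1/k}$.

*An unknown metric.* Let $f$ be geodesically convex for some smooth complete Riemannian metric of nonpositive curvature on $\mathbb R^q$. Take $S(x)=-\exp_x^{-1}\theta_*$. The algorithm does not use the metric.

*Nonlinear equations.* Let $f(x)=\|G(x)\|$ in any norm, where $G\in C^{k+1}$ and $DG$ has full row rank on $\mathcal D$. Take $S=DG^{\mathrm T}(DG\,DG^{\mathrm T})^{-1}G$. Then $\langle S,\nabla f\rangle=f$ almost everywhere.

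## 6. A LOWER BOUND ON THE NUMBER OF MEASUREMENTS

The excess of the exponent in (6) over two cannot be removed.

**Theorem 2.** *Fix $k\ge1$ and $0<\mu\le1/60$. Let $q=2$, $M=4$, $J=1$, $\sigma=3$, and $\widehat\theta_0=0$. Let $F(x,w)=f(x)$, and let the $v_n$ be independent standard normal variables. Suppose that an algorithm makes at most $n$ measurements and, for every $f$ satisfying (A.1)–(A.3), returns a point with $f\le f_*+\varepsilon$ with probability at least $1/2$. Then, for all sufficiently small $\varepsilon$,*

$$n\ge c\,\varepsilon^{-2-(1-30\mu)/(k+8)}\ge c\,\varepsilon^{-2-1/(2k+16)},$$

*where $c=c(k,\mu)>0$.*

The functions in the proof satisfy (1) with a single global field and are periodic in one coordinate. Their low values lie in a narrow ravine with many random bends. Finding the ravine beyond a bend is expensive unless many measurements are made at that bend.

## 7. CONCLUSIONS

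For a Lipschitz loss, a pseudo-gradient inequality with a sufficiently smooth field gives almost the exponent of convex stochastic optimization. The loss need not be smooth, and the field need not be known. The resistance of one-measurement algorithms to biased and dependent noise is preserved.

Two questions are left open. The exact exponent lies between the bounds of Theorems 1 and 2 and is not determined here. Also, the degree $C(k)$ of the polynomial in the dimension grows with $k$, so the algorithm in its present form establishes a complexity bound rather than a practical method.

## APPENDIX

**Proof of Lemma 1.** *Step 1: an algebraic model.* Let $\mathbb V$ be the vector space, with the $\ell_1$ norm, whose basis consists of the strings $\alpha$ over $\{0,\ldots,N\}$ of length $1\le|\alpha|\le k$. Its dimension is at most $K$. Define $L_i\alpha=i\alpha$ if $|\alpha|<k$, and $L_i\alpha=0$ otherwise.

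We have $\|L_i\|\le1$, and any product of $k$ of these operators vanishes. Consequently,

$$\Big\|\prod_a e^{t_aL_{i_a}}\Big\|\le\Big(1+\sum_a|t_a|\Big)^k. \tag{7}$$

For a schedule $i_1,\ldots,i_A$, let $\mathcal C(t)$ be the matrix with columns

$$c_a(t)=e^{t_AL_{i_A}}\cdots e^{t_{a+1}L_{i_{a+1}}}(i_a),\qquad a=1,\ldots,A,$$

where $(i_a)$ is a string of length one. We construct a schedule for which $\mathcal C(t)$ has a well-bounded right inverse.

For a schedule $\mathsf u$, let $\mathcal C_{\mathsf u}$ be this matrix at $t=\mathbf 1$, and let $G_{\mathsf u}=e^{L_{i_A}}\cdots e^{L_{i_1}}$. Under concatenation,

$$\mathcal C_{\mathsf u\mathsf u'}=[\,G_{\mathsf u'}\mathcal C_{\mathsf u},\ \mathcal C_{\mathsf u'}].$$

Moreover, $G_{\mathsf u}=\mathrm{Id}+L_{\mathsf u}+\cdots$, where $L_{\mathsf u}=\sum_aL_{i_a}$ and the omitted terms increase length by at least two.

We claim that for each string $\alpha$ there are a schedule $\mathsf u$ of length at most $4^{|\alpha|}$ and a vector $\pi$ with $\|\pi\|_1\le4^{|\alpha|}$ such that

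$$\mathcal C_{\mathsf u}\pi=\alpha+(\text{a combination of longer strings}). \tag{8}$$

For $\alpha=(j)$, take $\mathsf u=(j)$ and $\pi=1$. Given $\mathsf u$ and $\pi$ for $\alpha$, use for $j\alpha$ the schedule $\mathsf u\,\mathsf u\,j\,\mathsf u$ and the vector $(-\pi,2\pi,0,-\pi)$. The corresponding combination of columns is

$$\big(-G_{\mathsf u}e^{L_j}G_{\mathsf u}+2G_{\mathsf u}e^{L_j}-\mathrm{Id}\big)\,\mathcal C_{\mathsf u}\pi .$$

The operator in parentheses has no length-preserving part. Its part that increases length by one is $-(2L_{\mathsf u}+L_j)+2(L_{\mathsf u}+L_j)=L_j$. This proves (8) by induction.

Now concatenate these schedules over all $\alpha$, so that $A\le K$. Let $P$ be the matrix whose column $\alpha$ is the corresponding vector $\pi$, padded with zeros. The operators $G_{\mathsf u'}$ preserve the form (8). Hence $\mathcal C(\mathbf 1)P=\mathrm{Id}+Z$, where $Z$ increases length and $\|Z\|\le K$. The inverse $\sum_{d<k}(-Z)^d$ has norm at most $K$.

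By (7), $\mathcal C(t)$ and its first derivatives are bounded by $K$ on $[0,2]^A$. Therefore there is $\eta\in[1/K,1]$ such that, for $\|t-\mathbf 1\|_\infty\le\eta$, the right inverse

$$\mathcal R(t)=P\,(\mathcal C(t)P)^{-1}$$

exists and is bounded by $K$ together with its first derivatives.

*Step 2: variation of the path.* Assign a field to each string of length at most $k+1$ by

$$e_{(i)}=e_i,\qquad e_{i\alpha}=De_\alpha\,e_i-De_i\,e_\alpha .$$

These polynomial fields are bounded by $K$ on $Q$.

Let $b$ belong to block $h\ge1$, and put $\tau'=\tau_{h-1}$. Let $t=(t_1,\ldots,t_A)$ be the duration factors of block $h-1$. Fix all other random variables and regard $U_b=U(t)$ as a function of $t$.

Fix $a$, and follow the path from the end of segment $(h-1,a)$. The derivative $z=\partial u/\partial t_a$ starts at $-\tau'e_{i_a}(u)$. While the field $e_i$ is active, it obeys $\dot z=-De_i(u)z$.

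Let $c\in\mathbb V$ start at $(i_a)$ and obey $\dot c=L_ic/\tau'$ while $e_i$ is active. Put

$$\tilde z=\sum_{|\alpha|\le k}c_\alpha\,(\tau')^{|\alpha|}e_\alpha(u).$$

Since $\dot u=-e_i(u)$, the time derivative of $e_\alpha(u)$ is $-e_{i\alpha}(u)-De_i(u)e_\alpha(u)$. The terms with $e_{i\alpha}$ for $|\alpha|<k$ cancel against the derivative of $c$. This leaves

$$\dot{\tilde z}=-De_i(u)\,\tilde z-(\tau')^k\sum_{|\alpha|=k}c_\alpha e_{i\alpha}(u).$$

Initially $z+\tilde z=0$. The time until $U$ is reached is at most $6A\tau'$, and $\|c\|\le K$ by (7). Gronwall's inequality and (3) give $\|z+\tilde z\|_\infty\le K\tau^{k+1}$ at the point $U$.

At that point $c=Gc_a(t)$, where $G$ is the product of the exponentials for the traversed part of block $h$. It depends on neither $a$ nor $t$, and $\|G^{-1}\|\le K$ by (7).

Put $\mathbf d(t)=\mathcal R(t)G^{-1}(j)\in\mathbb R^A$. Then $\sum_ad_aGc_a=(j)$, and therefore

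$$\Big\|\sum_ad_a(t)\frac{\partial U}{\partial t_a}+\tau'e_j(U)\Big\|_\infty\le K\tau^{k+1}. \tag{9}$$

*Step 3: integration by parts.* Let $\chi$ be the density of $t$. It is continuously differentiable and vanishes on the boundary of its support. Define

$$W=\frac{2\operatorname{div}(\chi\mathbf d)}{\chi}=2\sum_a\Big(\frac{\partial d_a}{\partial t_a}+d_a\frac{\partial\ln\chi}{\partial t_a}\Big).$$

Then $\mathrm EW=0$. A direct calculation gives $\mathrm E(\partial\ln\chi/\partial t_a)^2=10/\eta^2$, so $\mathrm EW^2\le K$.

The function $g\circ U$ is Lipschitz in $t$, and $g$ is almost surely differentiable at $U$. Integrating by parts in $t$, we obtain

$$\mathrm E\{Wg(U)\}=-2\,\mathrm E\Big\langle\sum_ad_a\frac{\partial U}{\partial t_a},\nabla g(U)\Big\rangle .$$

The lemma follows from (9), because $2\tau'=\tau_b$ and $\|\nabla g\|_1\le M$. ∎

**Proof of Lemma 2.** Draw a fresh pair $(X_n,W_n)$ for each measurement. By (A.3) and $\mathrm EW=0$, the product $W_ny_n$ has conditional mean $\mathrm E\{Wf(X)\}$ and conditional second moment at most $4K\sigma^2$. The centered products are martingale differences.

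By Chebyshev's inequality, the average over a group of $\lceil16K\sigma^2/\delta'^2\rceil$ measurements errs by more than $\delta'$ with probability at most $1/4$, given all earlier groups. By Azuma's inequality, the median of $m$ such averages errs by more than $\delta'$ with probability at most $e^{-m/8}$. ∎

**Proof of Theorem 1.** Say that a test *fails* if its error exceeds the prescribed tolerance. As long as no test has failed, step 3 does not increase $f$, and so all measurement points lie in $\mathcal D$. By Lemma 2 and the choice of $\beta'$, the probability that any test fails is at most $\beta/2$.

Condition on a history without failures up to the start of iteration $i$. Suppose that $\Gamma=f(\widehat\theta_i)-f_*>\varepsilon$ and that step 1 selects a radius for which (A.2) holds, with a field $s$.

*Accuracy of the functionals.* Numerical integration changes the expectation in Lemma 1 by at most $KM\tau^{k+1}$. In a round without failures, Lemma 1 and (3) thus give

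$$|\widehat\ell_b(e_j)-\ell_b(e_j)|\le\frac{\delta}{5N^2}.$$

Every $p\in\mathcal E$ has the form $e_0+2N\sum_jz_j(e_j-e_0)$ with $\|z\|_2\le1$. The absolute values of the coefficients in this affine combination sum to at most $5N^2$. Hence

$$|\widehat\ell_b(p)-\ell_b(p)|\le\delta\qquad\text{for all }p\in\mathcal E. \tag{10}$$

*A ball of approximate descent fields.* Let $p_*\in[-1,1]^N$ be the Taylor polynomial of $s$ at the origin, of degree $k-1$. Let $\mathcal B\subset(-2,2)^N$ be the Euclidean ball of radius $\tau^k$ about $p_*$.

Every $p\in\mathcal B$ differs from $s$ by at most $K\tau^k$ along any test path. Put $\gamma_b=\mathrm Eg(U_b)-f_*\ge0$. By (A.1), (A.2), and (3),

$$\ell_b(p)\ge\mu\tau_b\gamma_b-\delta\qquad\text{for all }p\in\mathcal B. \tag{11}$$

*The critical round.* The initial ellipsoid contains $\mathcal B$, and after $L$ rounds the volume of the ellipsoid is less than that of $\mathcal B$. There is therefore a first round in which the discarded half-space meets $\mathcal B$. Call it critical. It is of type (b), and $\mathcal B\subset\mathcal E$ at its start.

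Suppose that no test has failed up to and including this round. Let $b$ be the selected segment, and let $p\in\mathcal B$ be a discarded point. By (10) and (11),

$$\widehat\ell_b(e_b)\ge\widehat\ell_b(p)\ge\mu\tau_b\gamma_b-2\delta .$$

Thus the minimum of (5) is at least $\mu\gamma_b$. By (10) again, *every* segment $b'$ outside block 0 satisfies

$$\ell_{b'}(e_{b'})\ge\mu\gamma_b\tau_{b'}-3\delta .$$

Sum this over the $AH$ such segments and use (4). The numbers $\tau_{b'}$ sum to at least $A\tau$. Also, the value of $g$ at the end of block 0 differs from $g(0)$ by at most $KM\tau_0\le KM\tau^{k+1}\le\delta$. Therefore the endpoint $U_{\rm end}$ of the path satisfies

$$g(0)-\mathrm Eg(U_{\rm end})\ge A(\mu\tau\gamma_b-4H\delta)=A\mu\tau\Big(\gamma_b-\frac{\varepsilon}{16}\Big).$$

If $\gamma_b\ge\Gamma/2$, the right side is at least $\mu\tau\Gamma/4$. If $\gamma_b<\Gamma/2$, then $g(0)-\mathrm Eg(U_b)>\Gamma/2$.

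Whether the round is critical, and which of the two cases holds, is determined before its candidates are drawn. Allowing for numerical integration, we conclude that the appropriate candidate $X$ satisfies

$$\mathrm E\{g(X)-f_*\}\le\Big(1-\frac{\mu\tau}4\Big)\Gamma+\delta, \tag{12}$$

conditionally on everything that precedes its drawing.

*Contraction.* Let $Z_i=f(\widehat\theta_i)-f_*$ if this number exceeds $\varepsilon$ and no test has failed before iteration $i$. Let $Z_i=0$ otherwise. Then $Z_{i+1}\le Z_i$ always.

If no test fails in iteration $i$, step 3 gives $f(\widehat\theta_{i+1})\le g(X)+2\delta$. If a test fails, then $Z_{i+1}=0$. Since $g(X)\ge f_*$, inequality (12) bounds the conditional mean of $Z_{i+1}$, for a suitable radius, by

$$\Big(1-\frac{\mu\tau}4\Big)Z_i+3\delta\le\Big(1-\frac{\mu\tau}8\Big)Z_i .$$

A suitable radius is selected with probability at least $1/J$. Hence

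$$\mathrm EZ_{i+1}\le\Big(1-\frac{\mu\tau}{8J}\Big)\mathrm EZ_i .$$

By (2) and the choice of $I$, we get $\mathrm EZ_I\le\varepsilon\beta/2$, and so $\mathrm P\{Z_I>0\}\le\beta/2$. Adding the probability of a failed test proves the first assertion.

*Complexity.* We have $I\le KJ\kappa\Lambda^2/\mu$ and $L\le K\Lambda$. Each round accounts for at most $K\Lambda$ tests. Each test uses at most $K\Lambda(1+\sigma^2/\delta^2)$ measurements, and $1/\delta\le K\Lambda^2\kappa/(\mu\varepsilon)$. The product of these bounds gives (6).

Computing one path and its weight takes at most $KH\le K\Lambda$ operations, and updating an ellipsoid takes at most $K$. This gives the last assertion. ∎

**Proof of Theorem 2.** Here $c$ and $C$ denote positive constants depending only on $k$ and $\mu$. Points of the plane are written $(t,z)$.

*Construction.* Let $m$ be the largest integer for which $\lambda=m^{-k-8}\ge2\varepsilon$. For small $\varepsilon$ it is as large as we wish. Put

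$$\nu=3\mu\le\frac1{20},\qquad T=5\ln m,\qquad D=\lambda e^{\nu T}=\lambda m^{15\mu}.$$

Fix a nonzero smooth function $\omega\ge0$, supported in $(0,1)$, that is bounded by 1 together with its first $k$ derivatives. For $a\in[0,1]^m$, let $\psi$ be the $T$-periodic function given on $[0,T]$ by

$$\psi(t)=m^{-k}\sum_{l=1}^ma_l\,\omega(mt-l+1).$$

Then $0\le\psi\le m^{-k}$, and the first $k$ derivatives of $\psi$ are bounded by 1. Define

$$\zeta(t)=\int_0^{\max(t,0)}e^{u-t}\psi(u)\,du,\qquad r(t)=m^{-k-2}\cdot\begin{cases}e^{-t},&t\ge0,\\ e^{-t/2},&t<0,\end{cases}$$

$$\varphi(t,z)=\lambda e^{-\nu t}+\big(|z-\zeta(t)|-r(t)\big)_+,\qquad f(t,z)=\inf_{j\in\mathbb Z}\varphi(t+jT,z).$$

Clearly $f_*=0$, and $|\zeta|,|\zeta'|\le m^{-k}$.

*Verification of the assumptions.* We have $f(0,0)\le\lambda$. The inequality $\varphi(t,z)\le2\lambda$ implies $e^{-\nu t}\le2$, and then $|z|\le1$ for large $m$. Thus $\mathcal D$ lies in the strip $|z|\le2$.

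On this strip $0\le f\le D+2<3$, which gives (A.3). At points of the strip where $\varphi<3$, we have $|\partial_z\varphi|\le1$ and $|\partial_t\varphi|\le3$. Here we use that $|r'|\le r\le|z-\zeta|$ wherever the positive part is nonzero. Hence (A.1) holds with $M=4$.

Consider the flow $\dot t=1$, $\dot z=\psi(t)-z$. For $t\ge0$, both $z-\zeta(t)$ and $r(t)$ decay exponentially at rate one.

For $t<0$, the function $\psi(t)$ vanishes unless $t\le1-T$, and then $r(t)\ge m^{-k+1/2}e^{-1/2}\ge2\psi(t)$. So, for $t<0$, the derivative of $|z|-r$ along the flow is at most

$$-|z|+\psi+r/2\le-(|z|-r).$$

Thus $\varphi$ decays along the flow at exponential rate at least $\nu$. The flow commutes with translation by $T$, so the same is true of $f$. It follows that (1) holds with

$$S(t,z)=\tfrac13\big(-1,\ z-\psi(t)\big).$$

On the strip, this field and its partial derivatives up to order $k$ are bounded by 1. This proves (A.2).

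*Erasing the ravine from one bend onward.* We have $\zeta(t)\le m^{-k}e^{1-t}$ on $[0,T]$, and $\zeta(t+T)-\zeta(t)=e^{-t}\zeta(T)$ for $t\ge0$. Hence, for $t>-T$ and $m\ge25$,

$$|\zeta(t+T)-\zeta(t)|+2r(t+T)\le5m^{-k}e^{-t-T}\le r(t).$$

Let $\mathcal I(t)$ and $\mathcal I'(t)$ be the closed intervals with center $\zeta(t)$ and radii $r(t)$ and $2r(t)$. We have shown that

$$\mathcal I'(t+T)\subset\mathcal I(t)\qquad\text{for }t>-T. \tag{13}$$

Fix $l\in\{1,\ldots,m\}$. Represent the first coordinate, modulo $T$, by $t\in\big(\frac{l-1}m,\frac{l-1}m+T\big]$, and put

$$f_l(t,z)=\inf_{j\le-1}\varphi(t+jT,z).$$

This function does not depend on $a_l$, and $f_l\ge\lambda e^{-\nu}>\varepsilon$ everywhere. By (13),

$$f_l(t,z)\le D+\operatorname{dist}(z,\mathcal I'(t)),\qquad \inf_{j\ge0}\varphi(t+jT,z)\ge\operatorname{dist}(z,\mathcal I(t)).$$

Also, $r(t)\ge m^{-k-7}/e\ge D$. Therefore

$$0\le f_l-f\le D,\qquad f_l(t,z)=f(t,z)\ \text{ if }z\notin\mathcal I'(t). \tag{14}$$

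In particular, $f(t,z)\le\varepsilon$ implies $z\in\mathcal I'(t)$.

Let $\Pi_l$ be the set of points whose representative satisfies $t\le l/m$. The sets $\Pi_1,\ldots,\Pi_m$ are disjoint. Outside $\Pi_l$, the center $\zeta(t)$ is affine in $a_l$ with slope at least $cm^{-k-1}e^{-t}$, while $r(t)=m^{-k-2}e^{-t}$. Hence, for $a_l$ uniform on $[0,1]$ and the other parameters fixed,

$$\mathrm P\{z\in\mathcal I'(t)\}\le C/m\qquad\text{for every }(t,z)\notin\Pi_l. \tag{15}$$

*Change of measure.* Draw $a$ uniformly from $[0,1]^m$ and run the algorithm on $f$. Call $l$ exceptional if more than $8n/m$ measurements are made in $\Pi_l$ or the output lies in $\Pi_l$. Every run has at most $m/8+1$ exceptional indices. Fix an index $l$ that is exceptional with probability at most $1/8+1/m$.

Modify the algorithm so that it stops without output just before $l$ would become exceptional. For large $m$, the modified algorithm succeeds with probability at least $1/3$.

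Let $\mathrm P$ be the joint law of $a$ and the modified run. Let $\mathrm P_l$ be the same law when the measurements are made on $f_l$. Under both laws, success means that there is an output and that it satisfies $f\le\varepsilon$.

Under $\mathrm P_l$, the parameter $a_l$ is independent of the run and the other parameters. By (15), the probability of success is then at most $C/m$. By (14), (15), and the chain rule for relative entropy,

$$\mathrm{KL}(\mathrm P_l\,\|\,\mathrm P)=\frac12\,\mathrm E_l\sum_i\big(f_l(x_i)-f(x_i)\big)^2\le\frac{D^2}2\Big(\frac{8n}m+\frac{Cn}m\Big).$$

Pinsker's inequality gives $\frac13-\frac Cm\le CD\sqrt{n/m}$. Consequently,

$$n\ge\frac{cm}{D^2}=c\,m^{1-30\mu}\lambda^{-2}.$$

Since $\lambda=m^{-k-8}$ is of order $\varepsilon$, the theorem follows. ∎
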